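# THE VALUE OF RECALL IN BANDIT PROBLEMS WITH BETA PRIOR DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known number $n$ of trials is to be allocated among infinitely many Bernoulli arms, whose success probabilities are drawn independently from a fixed, known $beta(a,b)$ distribution. The least expected number of failures is known to first order, as a constant times $n^{b/(b+1)}$. We show that a one-arm stopping problem determines it up to an error of $1+n^{(b-2)/(b+1)}$ times a power of $\log n$. For $b\le2$, a strategy that never recalls an arm therefore comes within a power of $\log n$ failures of the exact optimum. For $b>2$ this is impossible: the best non-recalling strategy loses an amount of exact order $n^{(b-2)/(b+1)}$. In that case we find the asymptotic value of the loss and give a recalling strategy that is optimal up to $o(n^{(b-2)/(b+1)})$.

*Key words and phrases:* Bandit problems, infinitely many arms, beta prior, recall, optimal stopping, target strategy.

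## 1. Introduction

A decision maker has $n$ trials to spend on an unlimited supply of Bernoulli arms, whose success probabilities are independent $beta(a,b)$ variables. At each trial she may stay with the current arm, take a new one, or recall one that she has left. Let $V_n$ be the least expected number of failures, so that $V_n/n$ is the optimal failure rate. Let $W_n$ be the same minimum over non-recalling strategies.

Recall is unnecessary under geometric discounting (Banks and Sundaram (1992)) and under the long run average criterion (Herschkorn *et al.* (1996)). For a finite horizon and the uniform prior, Berry *et al.* (1997) placed $V_n$ asymptotically between $\sqrt{2n}$ and $2\sqrt n$. Lin and Shiau (2000) carried their strategies over to beta priors. They obtained upper bounds of order $n^{b/(b+1)}$, and lower bounds of that order when $a=1$ or $b=1$. The sharpest results known to us are those of Bonald and Proutière (2013) and Chan and Hu (2022), which give
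$$V_n\sim W_n\sim Bn^{b/(b+1)},\qquad B=\{b(b+1)\beta(a,b)\}^{1/(b+1)},$$
where $\beta$ is the beta function. These results locate $V_n$, and bound $W_n-V_n$, only to within $o(n^{b/(b+1)})$. For finitely many arms, Farias and Madan (2011) and Guha and Munagala (2013) bound the effect of forbidding recall by constant factors in the reward.

We determine $V_n$ up to a power of $\log n$ when $b\le2$, and up to $o(n^{(b-2)/(b+1)})$ when $b>2$, with strategies that attain these accuracies. The value of recall, $W_n-V_n$, changes character at $b=2$. For $b\le2$ it is at most a power of $\log n$; we do not find its exact size there. For $b>2$ it has exact order $n^{(b-2)/(b+1)}$, and we compute the coefficient.

Our one-arm problem is of the type studied by Bradt *et al.* (1956) and Whittle (1980). Lemma 3 is a form of the prevailing charge argument of Weber (1992); see also Weitzman (1979) and Kleinberg *et al.* (2016). The comparison rule in Lemma 2 combines an early target, as in Bonald and Proutière, with a confidence test, as in Chan and Hu. The main new steps are Lemma 4 and Lemma 5, which control arms near the acceptance threshold and the interaction of arms through the time they use up.

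Section 2 contains the strategies, the theorems and their proofs. Section 3 evaluates the constants for the priors tabulated by Lin and Shiau.

## 2. Main results

Theorem 1 below sharpens the upper bounds in Theorems 5–7, 9 and 10 of Lin and Shiau (2000). Theorem 2 takes the place of their lower bounds, Theorems 8 and 11, for all $a,b>0$. Theorem 3 finds the remaining term when $b>2$.

Throughout, $a,b$ are fixed and $n$ is large. An arm is described by its infinite sequence of outcomes and its *failure* probability $p$, which has density $f(p)=p^{b-1}(1-p)^{a-1}/\beta(a,b)$. Let $F_t$ be its number of failures in $t$ plays and $T_k$ the time of its $k$-th failure. Put
$$\zeta=n^{-1/(b+1)},\quad M=n\zeta=\zeta^{-b},\quad D=M\zeta^2=n^{(b-2)/(b+1)},\quad L=\log^2n,\quad \bar K=\lceil ML\rceil .$$
The letters $C,c$ denote positive constants depending only on $a,b$. We write $x\preceq y$ for $x\le C(\log n)^Cy$, and $x=\tilde O(y)$ for $|x|\preceq y$.

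A quantity is *negligible* if it is $O(n^{-r})$ for every $r$. Pathwise statements are understood to hold outside an event of negligible probability, and negligible terms are omitted. This is harmless because the variables concerned have polynomially bounded second moments. In particular, we may assume that $pT_2\le L$ and, by Bernstein's inequality, that $|F_t-tp|\le(\sqrt{Ltp}+L)/10$ for all $t\le n$.

We start with a single arm. A *rule* is a possibly randomized stopping time $\sigma$ with values in $\{1,\dots,n\}\cup\{\infty\}$. It *accepts* if $\sigma=\infty$ and otherwise *rejects* at time $\sigma$. Its loss at *level* $h$ is
$$Y_h(\sigma)=(np-h)1\{\sigma=\infty\}+(p-\lambda)\sigma1\{\sigma<\infty\}.$$
Here $h$ and $(b+1)n\lambda/b$ both range over $H=[(1-c_1)BM,(1+c_1)BM]$, where $c_1$ is a small constant. Thus $h-n\lambda\ge cM$. We write $z=h/n$.

In expectation, a rule pays for its failures, earns $\lambda$ per play, and earns $h-n\lambda$ on acceptance. With $q=(b+k)/(a+b+t)$, the advantage of continuing after $k$ failures in $t$ plays is therefore given by
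$$Q_h(k,n)=h-n\lambda,\qquad Q_h(k,t)=\lambda-q+qQ_h^+(k+1,t+1)+(1-q)Q_h^+(k,t+1).\tag{2.1}$$
The least expected loss is $-Q_h(0,0)$. It is attained by $\tau(h)=\inf\{t\ge1:Q_h(F_t,t)<0\}$. The excess loss of any other rule is the expected sum of its *forfeits* at times $t\ge1$, namely $Q_h^+$ for stopping and $Q_h^-$ for continuing.

By backward induction, $Q_h$ is nonincreasing in $k$, and is convex and nondecreasing in $h$. Hence $\tau(h)$ is nondecreasing in $h$.

Moreover, $Q_h(k,t)\ge0$ implies $Q_h(k,t+1)>0$. Otherwise both positive parts in (2.1) would vanish, so that $\lambda\ge q$. Since a success lowers $q$, this would give $Q_h(k,t+1)>0$ after all. Thus each number of failures has a target time, and the arm is kept if that failure does not come too early. The first target is $t_1=t_1(h)=\min\{t:Q_h(1,t)\ge0\}$.

We also need a confidence test. Accepting costs $d_t(p)=np-h-(p-\lambda)t$ more than rejecting at time $t$. Put
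$$\hat d_t=d_t(F_t/t),\qquad r_t=n(\sqrt{LF_t}+L)/t,\qquad y_0=L^2(M^{2/3}+M\zeta).$$
Then $|\hat d_t-d_t(p)|\le r_t\le Cn(\sqrt{Lp/t}+L/t)$. Let $\bar\tau$ be the first $t$ with $|\hat d_t|\ge y_0+r_t$, capped at $\lfloor n/2\rfloor$. At that time the arm is *declared good* if $\hat d_t<0$ and *declared bad* otherwise. Put $d=d_{\bar\tau}(p)$.

**LEMMA 1.** *Let $y=|np-h|$ and*
$$\theta(p)=\begin{cases}y_0,&y<3y_0,\\ L(M/y)^2,&y\ge3y_0,\ p\le2z,\\ L\zeta/p,&p>2z.\end{cases}$$
*Then $\zeta\bar\tau\le C\theta(p)$ and $|d|\ge\max(y_0,y/3)$. An arm declared good has $d<0$ and $p\le2z$. An arm declared bad has $d>0$ and $p>z$. Suppose a rule is optimal at a level within $y_0/2$ of $h$ and has not rejected before $\bar\tau$. Then it accepts an arm declared good, and rejects at $\bar\tau$ an arm declared bad.*

PROOF. The test has stopped by time $t$ if $|d_t(p)|\ge y_0+2r_t$. Take $t=\lceil C\theta(p)/\zeta\rceil=o(n)$ with $C$ large.

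If $y\ge3y_0$, then $r_t\le y/12$ and $|p-\lambda|t\le y/6$. So the test has stopped, and $d$ is within $y/6$ of $np-h$. If $y<3y_0$, then $p-\lambda\ge c\zeta$, whence $d_t(p)\le-3y_0$, while $r_t\le y_0$. Finally, $d_t(p)$ is affine in $t$ and $d_n(p)\le-cM$, so $d>0$ forces $p>z$. This proves the assertions about the test.

For the last assertion, change the rule so that it obeys the declaration. Whenever this alters the decision, the loss falls by at least $c\zeta$, again because $d_t(p)$ is affine in $t$. By optimality, this has negligible probability. ∎

The density of $np$ near $h$ is of order $M^{-2}$. Integration gives
$$ME[\theta;p\le2z]\preceq M^{1/3}+D,\qquad E\theta^2\preceq1+D\zeta.\tag{2.2}$$
Also $\theta\le y_0$ and $\bar KE\theta\le Cy_0$. For independent arms, Chernoff's bound then gives
$$\sum_{j\le\bar K}\theta(p_j)\le y_1:=L^2y_0,\qquad\text{so that}\qquad\sum_{j\le\bar K}\bar\tau_j=o(n).\tag{2.3}$$

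Now put $\eta=M^{-1/(b+2)}$, $\varepsilon=\eta^2+M^{-2/3}$, and
$$\Lambda(t,h)=\frac{hz^{b+1}}{(b+1)(b+2)\beta(b+1,a+t-1)}\asymp M(\zeta t)^{b+1}.$$
For a rule $\sigma\ge T_2$, define
$$X(\sigma)=|np-h|\,1\{\text{exactly one of }\sigma=\infty,\ p\le z\text{ holds}\}+p(\sigma-T_2)1\{\sigma<\infty,\ p>z\}.$$

**LEMMA 2.** *Uniformly in $h$ and $\lambda$:*

(a) $\Lambda(t_1,h)\ge1-\tilde O(\eta)$ *and* $\Lambda(t_1-1,h)\le1+\tilde O(\eta)$;

(b) $E[X(\tau(h));T_1\ge t_1]\preceq\varepsilon$;

(c) $Q_h(0,0)=(h/BM)^{b+1}-1+\tilde O(\eta)$, *and* $Q_h(0,t)\ge c$ *for* $1\le t\le t_1$. *In particular, $\tau(h)$ rejects only at failures.*

PROOF. Let $Y^0=np-h$ if $p\le z$, and $Y^0=(p-\lambda)T_2$ otherwise. Checking the four cases shows that every $\sigma\ge T_2$ satisfies
$$Y_h(\sigma)-Y^0\ge cX(\sigma)-L1\{p\le2z\}.\tag{2.4}$$
For example, rejecting an arm with $p\le z$ gives the difference $-d_\sigma(p)\ge\min(h-np,h-n\lambda)$.

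For an upper bound, let $t'=\lceil\eta/\zeta\rceil$ and use the following comparison rule. Reject at $T_2$ if $T_2<t'$. Otherwise accept an arm declared good, and reject at $T_2\vee\bar\tau$ an arm declared bad. For this rule
$$Y_h-Y^0\le CM1\{T_2<t',p\le z\}+p\bar\tau1\{T_2\ge t',p>z\}.$$

We have $P(T_1=t)\asymp t^{-b-1}$. Given $T_1=t<t'$, the density of $p$ on $[0,2z]$ is at most $CM(\zeta t)^{b+1}f(p)$, and $T_2\ge t'$ has probability at most $C(t/t')^{b+1}$. Lemma 1 and (2.2) therefore give
$$E[Y_h-Y^0\mid T_1=t]\preceq\eta M(\zeta t)^{b+1}\quad(t<t'),\qquad E[Y_h-Y^0;T_1\ge t']\preceq\varepsilon.\tag{2.5}$$

For $t<t'$, direct integration gives
$$E[(p-\lambda)t-Y^0\mid T_1=t]=E[(h-np)^+\mid T_1=t]-1+O(\zeta t)=\Lambda(1+O(\eta))-1+O(\eta).$$
By (2.5), $Q_h(1,t)\ge\Lambda(1-\tilde O(\eta))-1-O(\eta)$. If $Q_h(1,t)\ge0$, the optimal continuation does not reject before $T_2$, so (2.4) gives $\Lambda\ge1-\tilde O(\eta)$. Since $\Lambda(t'-1,h)\to\infty$, part (a) follows. In particular, $t_1^{-b}\asymp\zeta t_1\asymp M^{-1/(b+1)}\le\eta$.

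Consider the rule that waits for $T_1$ and then continues optimally. Summing (2.5) over $t\ge t_1$ and using (2.4) proves (b) for this rule. Its expected loss is
$$E[(p-\lambda)T_1;T_1<t_1]+E[Y^0;T_1\ge t_1]+\tilde O(\varepsilon)=1-E(h-np)^++\tilde O(\eta),$$
because $E[pT_1]=1$ and $E[pT_2;T_1\ge t_1]=O(t_1^{-b})$. Also $E(h-np)^+=(h/BM)^{b+1}+O(\zeta)$.

By (2.1), $Q_h^+(0,1)\ge Q_h(0,0)+b/(a+b)-\lambda$, which is at least $c$ when $c_1$ is small. Hence the rule just considered is $\tau(h)$. Finally, (2.1) shows that $Q_h(0,t)$ increases with $t$ while $q>\lambda$, and this covers $t\le t_1$. ∎

Since $\Lambda(t+1,h)/\Lambda(t,h)=(a+b+t)/(a+t-1)$, part (a) yields
$$t_1\asymp n^{1/(b+1)^2},\qquad|t_1(h)-t_1(h')|\le1+Ct_1|h-h'|/M+\tilde O(\eta t_1).\tag{2.6}$$
By (c) and convexity, the equation $Q_h(0,0)=0$ has a unique root
$$R=BM(1+\tilde O(\eta)).$$
This root is continuous in $\lambda$. Let $\kappa$ be the least $h\in H$ at which $\tau(h)$ accepts the arm, or $\max H$ if there is none.

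**LEMMA 3.** *Every rule satisfies*
$$EY_R(\sigma)\ge E[(R-\kappa)^+;\sigma<\infty]+E[(\kappa-R)^+;\sigma=\infty].$$
*Equality holds for $\sigma=\tau(h)$ with $h$ interior to $H$, even if $h$ depends on $T_1$.*

PROOF. Take a partition $h_0<\dots<h_r$ of $H$ that contains $R$. Put $\tau_i=\tau(h_i)$, $\tau_{-1}=1$, $\tau_{r+1}=\infty$, and $\sigma_i=(\sigma\vee\tau_{i-1})\wedge\tau_i$. Let $i'$ be whichever of $i-1,i$ is nearer to the index of $R$. Pathwise,
$$Y_R(\sigma)-Y_R(\tau(R))=\sum_{i=0}^{r+1}\{Y_R(\sigma_i)-Y_R(\tau_{i'})\}.$$

As $\tau_{i'}$ is optimal at level $h_{i'}$, the mean of the $i$-th term is at least $|h_{i'}-R|$ times the probability that exactly one of $\sigma_i,\tau_{i'}$ accepts. This event says that $\tau_{i-1}<\infty=\tau_i$ and that exactly one of $\sigma,\tau(R)$ accepts. On it, $\kappa$ is within the mesh of $h_{i'}$. Refining the partition proves the inequality.

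If $\sigma=\tau(h)$ with $h$ in the partition, each $\sigma_i$ equals $\tau_{i-1}$ or $\tau_i$, and its own optimality gives the reverse bound. The same argument applies conditionally on $T_1$. ∎

We can now fix $\lambda$. Lemma 2(b) and Markov's inequality show that the events $\{\kappa\le h\}$ and $\{np\le h\}$ differ by probability $O(n^{-c}/M)$. By Lemma 3, the acceptance event $A$ of any rule optimal at level $R$ lies between $\{\kappa<R\}$ and $\{\kappa\le R\}$. Hence
$$P(A)=\pi(1+O(n^{-c})),\qquad E[p\mid A]=\frac{bR}{(b+1)n}(1+O(n^{-c})),\qquad\text{where }\pi=\frac{b+1}R.\tag{2.7}$$

So $E[p-\lambda;A]$ is positive at the smallest $\lambda$ and negative at the largest. There are finitely many nonrandomized rules. Hence the set of $\lambda$ for which some optimal one makes this quantity nonnegative is closed, and likewise for nonpositive. These two sets cover an interval, so they meet. We may therefore fix $\lambda$ and a mixture $\tau^*$ of two rules optimal at level $R$ such that
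$$EY_R(\tau^*)=0,\qquad E[p-\lambda;A]=0,\qquad A=\{\tau^*=\infty\}.\tag{2.8}$$
The rule $\tau^*$ differs from $\tau(R)$ only in how it breaks ties. Its coin toss is regarded as part of the arm, and arms in $A$ are called *acceptable*.

When $b>2$ we need some further quantities. Let $h^*$ be a jump point of $t_1(\cdot)$ nearest to $R$, and let $t^*=t_1(h^*)$. Put
$$\mu=ET_1=\frac{a+b-1}{b-1},\qquad u=\frac{\mu R^2}{(b+1)^2n}.$$
Let $u_i=u/(b+2)$ if Arm $i$ has $T_1=t^*$, and $u_i=u$ otherwise. Our three strategies are as follows; the last two are used only for $b>2$.

- The *stationary target strategy* plays each arm until $\tau^*$ rejects it, and then takes a new arm.
- The *moving target strategy* plays Arm $i$ until $\tau(R+u_i\pi i)$ rejects it, and then takes a new arm.
- The *recalling target strategy* works in stages $k=1,2,\dots$. In stage $k$ it goes through Arms $1,\dots,k$, of which the last is new. It plays Arm $i$ for as long as $\tau(R+u_i(\pi k-1))$ has not rejected it.

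Arms are numbered in order of first use. If a strategy uses $K$ arms and plays Arm $j$ a total of $N_j$ times, its *risk* (expected number of failures) is $E\sum_{j\le K}p_jN_j$.

**THEOREM 1.** *For all $a,b>0$, the stationary target strategy has risk $R+o(1)$. Hence $V_n\le W_n\le R+o(1)$.*

PROOF. Let $w$ be the first acceptable arm. By (2.7), $w\le\bar K$. By Lemma 1 and (2.3), it is reached before the horizon. Therefore
$$\sum_jp_jN_j=R+\sum_{j\le w}Y_R(\tau_j^*)-(p_w-\lambda)\sum_{j<w}\tau_j^*.$$
The first sum has mean zero by Wald's identity and (2.8). The last term has mean zero by independence and (2.8). ∎

The lower bound needs the distribution of $\kappa$ on a finer scale than Markov's inequality provides. We obtain it by letting the optimal rule run slightly fast or slightly slow.

**LEMMA 4.** *For $h$ interior to $H$ and any $t_0\ge t_1(h)$,*
$$|P(\kappa\le h,\,T_1\ge t_0)-P(np\le h,\,T_1\ge t_0)|\preceq\varepsilon/M.$$

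PROOF. Write $\tau=\tau(h)$. If $T_1\ge n$, both $\kappa\le h$ and $np\le h$ hold. On $\{T_1=t\}$ with $t_0\le t<n$, edit the outcomes after time $t$ in one of two ways before showing them to $\tau$:

- at each step, with probability $\alpha$, insert a fictitious success instead of playing; or
- hide each success with probability $\alpha$.

The edited outcomes are Bernoulli with failure probability $p+\alpha\psi(p)+O(\alpha^2)$, where $\psi(p)=-p$ or $\psi(p)=p(1-p)$ respectively. Given an edited string, its expected real length is $1+O(\alpha/(1-p))$ times its edited length. A rejection after real time $n$ requires two hidden successes, so replacing it by acceptance changes the expected loss by $o(\alpha)$. Since $\tau$ is optimal, the first order change of the expected loss as $\alpha\downarrow0$, with $n$ fixed, is nonnegative.

Editing does not affect the real value of $(p-\lambda)^+T_2$, and
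$$\begin{aligned}Y_h(\tau)-(p-\lambda)^+T_2={}&(np-h)1_{\tau=\infty}-(p-\lambda)^+T_21_{\tau=\infty}\\&+(p-\lambda)^+(\tau-T_2)1_{\tau<\infty}-(\lambda-p)^+\tau1_{\tau<\infty}.\end{aligned}$$
Let $f_t(p)=f(p)p(1-p)^{t-1}$ and $\omega=1+tp/(1-p)$. Then $|pf_t'|\le C\omega f_t$, and $\psi f_t$ vanishes at $0$ and $1$. Also $\omega\preceq1$ on $\{T_1=t\}$.

Each of the last three terms has the form $\varphi(p)Z$, where $Z\ge0$ is a length times an indicator. Integrate by parts in $p$ and sum over $t$. The first order change of such a term is then bounded in absolute value by
$$CE[\omega Z\max(p,\lambda);\ \varphi(p)\ne0,\ t_0\le T_1<n].$$
The three bounds together are
$$\preceq P(p\le2z)+E[X(\tau);T_1\ge t_1]+E[\zeta\bar\tau;p\le z]\preceq\varepsilon.$$

Let $A_t(p)$ be the acceptance probability given $p$ and $T_1=t$. Since $(np-h)\psi f_t$ vanishes at $0$, $z$ and $1$, the first order change of the first term is
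$$\sum_t\int(np-h)\psi A_t'f_t\,dp=-\sum_t\int(A_t-1_{p\le z})\{(np-h)\psi f_t\}'\,dp.$$
Here $\{(np-h)\psi f_t\}'=n\psi(z)f_t+O(|np-h|\omega f_t)$. By Lemma 2(b), the remainder contributes $\tilde O(\varepsilon)$. Thus $n\psi(z)$ times the difference in the statement is $\preceq\varepsilon$. The two choices of $n\psi(z)$ have opposite signs, and both are of order $M$. ∎

Put $\bar y=M\zeta+\sqrt M$, so that $M\varepsilon\le2\bar y$. From now on $z=R/n$ and the confidence test is taken at level $R$. Define the *margin* of an arm by
$$m=\min\{|\kappa-R|,\ \max(y_0,|np-R|/3)\}.$$
By Lemma 1, $m\le|d|$. We have $P(T_1=t,\,p\le2z)\le C\zeta/M$ for each $t$. Lemma 4 and (2.6) therefore give
$$P(m\le y)\preceq\frac{y+\bar y}{M^2}\quad(y\le cM),\qquad P(m\le y\mid A)\preceq\frac{y+\bar y}M\quad(y>0).\tag{2.9}$$

We turn to arbitrary strategies. We allow a strategy to be told $p_j$ after $\bar\tau_j$ plays of Arm $j$, and we call it *regular* if $P(K>\bar K)$ is negligible. The following construction assigns a rule to each arm used by a regular strategy.

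Put $\xi=L^{-5}$. Let $w_j$ be the first acceptable arm other than $j$, and put $\ell_j=\xi m_{w_j}$. Let $\nu_j$ be the number of plays of Arm $j$ before Arm $w_j$ is first used, so that $\nu_j=N_j$ if $w_j>K$. If $\ell_j\ge y_1$, let $\rho_j$ be the first $t\ge\nu_j\vee1$ at which Arm $j$ has $\hat d_t-r_t\ge-\ell_j$. Otherwise let $\rho_j=\infty$. Put
$$N_j'=\min(N_j,\bar\tau_j,\rho_j).$$
Let $\sigma_j=\infty$ if $N_j'=\bar\tau_j$ and the arm is declared good, and $\sigma_j=N_j'$ otherwise. Conditionally on all the other arms and the randomization of the strategy, the event $\{j\le K\}$ is determined, and on it $\sigma_j$ is a rule. Call Arm $j$ *cut* if $\rho_j<N_j\wedge\bar\tau_j$.

Among the arms with $N_j>N_j'$ and $p_j\le3z$, let $I$ be the one with the smallest $p_j$. If there is none, let $I=0$ be a dummy arm with $p_0=3z$ and $d_0=m_0=2R$. The dummy arm counts as rejected, unacceptable and uncut. For real arms, $d_j$ denotes the value of $d$ for Arm $j$.

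Call $j$ *overruled* if either $j\ne I$ and $\sigma_j$ accepts, or $j=I$ is rejected and uncut. Let $\mathcal M$ consist of the acceptable arms $j\le K$ other than $I$, together with $I$ if it is unacceptable and uncut. Put
$$S=\sum_{j\in\mathcal M}m_j,\qquad\Delta=E\Big[\sum_{j\le K}Y_R(\sigma_j)+\sum_{j\text{ overruled}}|d_j|\Big],\qquad\Pi(p_*)=(p_I-\lambda)\sum_{j\ne I,\ p_j\le p_*}N_j'.$$

**LEMMA 5.** *For every regular strategy:*

(a) *$ES\le\Delta$, and the risk is at least $R+(1-\xi)\Delta-E\Pi(1)$.*

(b) *If $3z\le p_*\le1$ and $\vartheta=M\zeta p_*^{(b-1)^+}+M^{1/3}+D$, then*
$$|E\Pi(p_*)|\le C\xi\Delta+\tilde O\big(1+D\zeta+Dp_*^{(b-2)^+}+\vartheta(\vartheta+\bar y)/M\big).$$

(c) *If $b>2$, then for a number $\mu'=\mu+O(n^{-c})$ that does not depend on the strategy,*
$$|E\Pi(1)-\mu'E[(p_I-\lambda)K]|\le C\xi\Delta+o(D).$$

PROOF. (a) An arm in $\mathcal M$ is either overruled, or is one on which $\sigma_j$ and $\tau^*$ disagree about acceptance. So $ES\le\Delta$ follows from $m\le|d|$ and Lemma 3.

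Since $N_j>N_j'$ implies $p_j\ge p_I$,
$$\sum_jp_jN_j\ge np_I+\sum_{j\ne I}(p_j-\lambda)N_j'-\Pi(1).\tag{2.10}$$
If $I$ is uncut, the first two terms on the right add up to $R$ plus the bracket defining $\Delta$. If $I$ is cut, there is an extra term $d_{\rho_I}(p_I)\ge-\ell_I$. In that case $w_I\in\mathcal M$, so $\ell_I\le\xi S$. This proves (a).

(b) Let $\Theta=\sum_{j\le\bar K}\theta(p_j)1\{p_j\le p_*\}$, and let $\Theta_{-i}$ omit Arm $i$. By (2.2), $E\Theta\preceq\vartheta$ and $E\Theta^2\preceq\vartheta^2+M(1+D\zeta)$. We first compare $\Pi(p_*)$ with
$$\Pi'=\sum_{j\le K,\ p_j\le p_*}(p_{w_j}-\lambda)N_j'\,(1-1\{I=j,\,w_j>K\}).$$

Suppose that $I$ is uncut and $\mathcal M\subset\{j\}$. Then either $I=w_j$, or $I=j$ and $w_j>K$. In both cases the $j$-th terms of the two sums agree. If $I$ is cut or is the dummy, the whole difference is at most $Cy_1\le C\xi S$ by (2.3). In the remaining cases it is at most $C\sum_{i\in\mathcal M}\Theta_{-i}$. Therefore
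$$|\Pi(p_*)-\Pi'|\le C\xi S+C\sum_{i\le\bar K}\Theta_{-i}1\{m_i\le\Theta_{-i}/\xi\}.$$
By independence, (2.3) and (2.9), the last sum has mean $\preceq(E\Theta^2+\bar yE\Theta)/M$. This is within the stated bound.

Next split $N_j'=(\nu_j\wedge\bar\tau_j)+N_j''$, where $N_j''=(N_j'-\nu_j)^+$. The first part contributes zero to $E\Pi'$. Indeed, it vanishes if $w_j<j$. On $\{w_j=i\}$ with $i>j$, the term is $(p_i-\lambda)1_{A_i}$ times a quantity determined before Arm $i$ is examined, so (2.8) applies. It remains to bound $E\sum\zeta N_j''$ over the arms with $p_j\le p_*$. We distinguish three groups.

*Arms with $p_j\le2z$.* If $\ell_j\ge y_1$, then at any $t\ge\nu_j$ with $r_t\le\ell_j/4$, either $\rho_j\le t$ or $\bar\tau_j\le t$. Hence $\zeta N_j''\le C\min\{\theta(p_j),L(M/\ell_j)^2\}$. Its mean given $\ell_j$ is $\preceq1/\ell_j$, and (2.9) gives $\bar KE[1/\ell_j;\ell_j\ge y_1]\preceq1$. By (2.2) and (2.9), the case $\ell_j<y_1$ contributes
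$$\preceq(M^{-1/3}+\zeta)(M^{1/3}+D)\preceq1+D\zeta.$$

*Arms with $2z<p_j\le M\zeta/\ell_j$.* By Lemma 1 and (2.9), these contribute
$$\preceq ME\Big[\frac\zeta p\Big(\frac\zeta p+\frac{\bar y}M\Big);\,2z<p\le p_*\Big]\preceq1+Dp_*^{(b-2)^+}+\vartheta\bar y/M.$$

*The remaining arms.* For these, $\zeta N_j''\le\xi(m_{w_j}/M)p_jN_j''$. Modify $\sigma_j$ so that it rejects at $\nu_j$ whenever $\nu_j<N_j'$. Given the other arms, the modified loss has nonnegative mean; it is identically zero if $w_j<j$. So, with the same conditioning,
$$E[(p_j-\lambda)N_j'']\le EY_R(\sigma_j)+E[|d_j|;\,\sigma_j=\infty,\,w_j\le K].$$
Multiply by $m_{w_j}/M\le C$ and sum over $j\le K$. In the last term, an arm $j\ne I$ is overruled, while for $j=I$ we have $|d_j|\le CM$ and $w_j\in\mathcal M$. The right side thus totals at most $C\Delta$. On the left, arms with $p_j<\lambda$ contribute $\tilde O(1)$ by Lemma 1, and $p_j-\lambda\ge p_j/2$ when $p_j>2z$. The third group therefore contributes at most $C\xi\Delta+\tilde O(1)$. This proves (b).

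(c) Take $p_*=n^{-1/(3(b+1)^2)}$. Then (b) gives $|E\Pi(p_*)|\le C\xi\Delta+o(D)$.

An arm with $p_j>p_*$ is not $I$ and is rejected by $\sigma_j$. Both its first failure time $T_{1j}$ and $N_j'$ are at most $t_0=CL/p_*=o(t_1)$. If $N_j'\ne T_{1j}$, then $\sigma_j$ stops at a state $(0,t)$ or continues at a state $(1,t)$, with $t\le t_0$. By Lemma 2(c) and (2.1), it forfeits at least $c/t_0$. So replacing $N_j'$ by $T_{1j}$ for these arms changes $E\Pi(1)$ by at most $C\zeta t_0^2\Delta\le\xi\Delta$.

Finally, put $\mu'=E[T_1;p>p_*]$. Since $ET_1^2<\infty$, Doob's inequality shows that replacing $\sum_{j\le K}T_{1j}1\{p_j>p_*\}$ by $\mu'K$ costs $O(\zeta\bar K^{1/2})=o(D)$. ∎

**THEOREM 2.** *For all $a,b>0$ there is a constant $C$ such that, for large $n$,*
$$V_n\ge R-C(\log n)^C\big(1+n^{(b-2)/(b+1)}\big).$$
*In particular, if $b\le2$, the stationary target strategy is within $O((\log n)^C)$ expected failures of the optimum, and $W_n-V_n=O((\log n)^C)$.*

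PROOF. After any history, an optimal strategy expects at most $V_n\le CM$ further failures, since it could start afresh. A new arm fails at its first play with probability $b/(a+b)$. By Markov's inequality, with a larger $C$, each further batch of $CM$ new arms is completed with conditional probability at most $1/2$. So the strategy is regular.

Apply Lemma 5(a) and (b) with $p_*=1$. Since $\vartheta(\vartheta+\bar y)/M\le C(1+D)$, every regular strategy has risk at least
$$R+(1-C\xi)\Delta-\tilde O(1+D).\tag{2.11}$$
As $\Delta\ge0$, the theorem follows. ∎

For $b>2$ the term of order $D$ is really present, and recall affects it. Let $\chi(r)=\max_{x\ge0}e^{-x}(r+x)$, which equals $e^{r-1}$ for $r\le1$ and $r$ for $r\ge1$. Put
$$\phi(s)=\int_0^\infty e^{-x}\{\chi(x-s)-(x-s)^+\}\,dx,\qquad s^*=\frac{(b+2)(h^*-R)}u,$$
$$\gamma=\frac{b\mu^2B^3}{(b+1)^4},\qquad\delta=\frac{b\mu B^3}{(b+1)^3(b+2)}.$$
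The function $\phi$ is nonnegative and bounded, and it vanishes at $\pm\infty$. It enters because the first target is an integer.

**THEOREM 3.** *Let $a>0$ and $b>2$. The recalling target strategy has risk $V_n+o(D)$, and the moving target strategy has risk $W_n+o(D)$. As $n\to\infty$,*
$$W_n-V_n=\Big\{\frac\gamma2+\delta\phi(s^*)+o(1)\Big\}\,n^{(b-2)/(b+1)}.$$
*Moreover, along a set of integers $n$ of density one, $\phi(s^*)\to0$ and*
$$W_n=R-\{\gamma+o(1)\}D,\qquad V_n=R-\{\tfrac32\gamma+o(1)\}D.$$

PROOF. *Step 1: the strategies to be bounded.* For $V_n$ we take an optimal strategy.

For $W_n$, note first that $W_k/k$ is nonincreasing in $k$. Indeed, a strategy can repeat its trial of smallest failure probability and ignore the extra outcome. Hence
$$pt+W_{k-t}\ge\min(pk,W_k)\qquad(0\le t\le k).$$
On each new arm, follow an optimal non-recalling strategy for the remaining horizon. If it calls for a play beyond $\bar\tau$ when $k$ trials remain, look at $p$. Keep the arm to the end if $pk\le W_k$, and drop it otherwise. By induction on the horizon, this modified strategy has risk at most $W_n$. It is regular by the argument of Theorem 2, and it has $N_j\le\bar\tau_j$ for $j<K$.

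For both strategies, Theorem 1 and (2.11) give $\Delta\preceq D$. By Lemma 5(a) and (c), their risk is at least
$$R-(1-C\xi)E[g_IK-S]-o(D),\qquad g_i=\frac{\mu'(p_i-\lambda)}{1-C\xi}.\tag{2.12}$$

*Step 2: marginal arms.* Put $y_2=L^2M\zeta$, and $y_3=M\zeta n^{c_0}$ with $c_0>0$ sufficiently small. Call an arm *marginal* if $|\kappa-R|<y_2$. Such an arm has $m=|\kappa-R|$ and $p\le3z$, and all other arms have $m\ge y_2$. Call an arm *solid* if it is acceptable and not marginal. By (2.7) and (2.9), this has probability $\pi'=\pi(1+O(n^{-c}))$. Call a property of an arm *rare* if it has probability $\preceq n^{-c_0}\zeta/M$.

Since $b>2$, each of $\varepsilon/\zeta$, $\eta t_1$ and $\zeta t_1$ is $O(n^{-c})$. By (2.6), on $|h-R|\le y_3$ the target $t_1(h)$ is either constant or falls once, from $t^*+1$ to $t^*$. If $|h^*-R|<y_2$, call an arm *critical* when $T_1=t^*$ and $\kappa=h^*$. Otherwise no arm is critical. The remaining marginal arms are *ordinary*.

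Fix $h$ with $|h-R|\le y_3$. By Lemma 2(b) and Markov's inequality, it is rare that $T_1\ge t_1(h)$, $|np-R|>Mn^{-c_0}$, and exactly one of $\kappa\le h$, $p\le z$ holds. It is also rare that $T_1$ takes a given value and $|np-R|\le Mn^{-c_0}$.

Apply these facts at $R\pm y_2$ and, when there are critical arms, at $h^*$. Apart from rare events, ordinary arms have $|np-R|\le Mn^{-c_0}$, $T_1\ge t_1(R-y_2)$ and $u_i=u$. Apart from rare events, the critical arms are exactly those with $T_1=t^*$ and $p\le z$.

Put $s_i=(\kappa_i-R)/u_i$. Lemma 4 gives, uniformly over intervals $J\subset(-y_2/u,y_2/u)$,
$$P(i\text{ ordinary},\ s_i\in J)=\frac{b\pi u}R\,(|J|+o(1)).\tag{2.13}$$
By (2.7), an ordinary arm that is not rare has $g_i=\pi u_i(1+O(\xi))$. For a critical arm, the density of $p$ is asymptotically proportional to $p^b$ on $[0,z]$. So, when there are critical arms,
$$P(i\text{ critical})\sim\lambda\pi,\qquad E[g_i\mid i\text{ critical}]=\pi u_i(1+O(\xi)),\qquad s_i=s^*.\tag{2.14}$$

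The first $\bar K$ arms contain on average $O(L^3\zeta)$ marginal ones, and each enters below through terms of size $O(y_2)$. Hence rare arms, relative errors $O(n^{-c})$, and relative errors $O(\xi)$ in $g_i$ all contribute $o(D)$. So does the event that two of these arms have $m<2y_2$, whose probability is $\tilde O(\zeta^2)$. We disregard these contributions.

*Step 3: a pathwise bound.* Let $v<v'$ be the first two solid arms. Let $\mathcal F_k$ be generated by the first $k$ arms and the randomization of the strategy. Then $K$ is an $(\mathcal F_k)$-stopping time. By (2.8), $g_IK-S$ has the same mean as
$$U=g_IK-S-\sum_{i\le K\wedge v}1_{A_i}g_i\,i.$$
We claim that
$$\begin{aligned}U\le{}&\sum_{\substack{i\le K\wedge v\\ i\text{ marginal}}}\big[1\{I=i,K<v\}(g_iK+R-\kappa_i)-1_{A_i}(g_ii+R-\kappa_i)\big]\\&+1\{v\le K\}\big[C\zeta(K\wedge v'-v)-\tfrac12y_21\{v'\le K\}\big].\end{aligned}\tag{2.15}$$
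Note that $|g_i|\bar K=o(y_2)$ whenever $p_i\le3z$. There are three cases.

- If $K<v$, no arm is cut. There is equality if $I$ is marginal, and otherwise $g_IK-m_I\le0$.
- If $I=v$, the bound follows because $v'\le K$ adds at least $y_2$ to $S$.
- If $v\le K$ and $I\ne v$, then $S$ contains $m_v$. This is at least $y_2$, and is at least $y_2+m_I$ when $I$ is marginal.

This proves the claim. By Wald's identity, $P(v'\le K)=\pi'E(K\wedge v'-v)^+$. As $\pi'y_2/\zeta\to\infty$, the second line of (2.15) has nonpositive mean.

The event $K<v$ requires a marginal arm or $S\ge y_2$, so it has probability $\tilde O(\zeta)$. Thus the event $\{i\le K\wedge v\}\in\mathcal F_{i-1}$ has probability $(1-\pi')^{i-1}+\tilde O(\zeta)$.

*Step 4: the gain from one marginal arm.* The process $(1-\pi')^{-k}1\{k<v\}$ is a martingale. For an ordinary arm $i\le K\wedge v$, optional stopping gives
$$E[1\{I=i,K<v\}(g_iK+R-\kappa_i)\mid\mathcal F_i]\le\max_{k\ge i}(1-\pi')^{k-i}(g_ik+R-\kappa_i)^+.\tag{2.16}$$
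Up to the errors of Step 2, the right side is $u_i\chi(\pi i-s_i)$. For the non-recalling strategy, $I<K$ requires $I$ to be cut, which is impossible when $K<v$. Only $k=i$ then occurs, and the bound becomes $u_i(\pi i-s_i)^+$.

For a critical arm we must show that $g_i$ can be replaced by its mean. Let $k_i$ be the number of arms that have been used when Arm $i$ is played for the $(t^*+1)$-th time, with $k_i=\infty$ if this never happens. For $t\le t^*$, $r_t$ far exceeds $|\hat d_t|+\ell_i$. So neither $\bar\tau_i$ nor $\rho_i$ has occurred by then, and $p_i$ has not been disclosed. Hence, given that $i$ is critical, $(k_i,v)$ is independent of $p_i$.

Apart from rare events, a critical arm succeeds at time $t^*+1$, has $|d_i|\ge y_3$, and stays in $\{Q_{R-y_3}\ge0\}$ from time $t^*+1$ on. To see the last property, interchange outcomes $t^*$ and $t^*+1$, which preserves probability, and apply Step 2 at level $R-y_3$.

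Rejection at any state forfeits at least $y_3$ times the conditional probability of staying in that set. An overruled arm adds $|d_i|$ to $\Delta$. So the expected number of critical arms with $k_i<\infty$ and $I\ne i$ is $\preceq\Delta/y_3+\zeta n^{-c_0}\preceq\zeta n^{-c_0}$.

The same bound holds for the probability that $I$ is critical and $v\le K$. In that case either $S\ge y_3$, or two of the first $\bar K$ arms have margins below $y_3$. By Wald's identity, the expected sum of $(K\wedge v-k_i)^+$ over critical arms is then $\preceq\zeta n^{-c_0}/\pi'$.

At a total cost of $o(D)$, we may therefore replace the first term in the bracket of (2.15) by $1\{k_i<v\}(g_ik_i+R-h^*)$. Now average $g_i$ by (2.14), and argue as in (2.16) with $k_i$ in place of $K$. This gives the same two bounds as for ordinary arms; without recall, $k_i$ is $i$ or $\infty$.

For a function $G$, put
$$\Psi(G)=\sum_{i\le\bar K}e^{-\pi i}\,E\big[u_iG(\pi i-s_i)-1_{A_i}(g_ii+R-\kappa_i);\ i\text{ marginal}\big],$$
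and let $\chi_0(r)=r^+$. We have proved
$$V_n\ge R-\Psi(\chi)-o(D),\qquad W_n\ge R-\Psi(\chi_0)-o(D).\tag{2.17}$$

*Step 5: the bounds are attained.* Up to stage $\bar K$, the recalling and moving target strategies use levels within $o(y_2)$ of $R$. They never leave a solid arm, so $K\le v$, they are regular, and no arm is cut. By Lemma 1 and (2.3), $I$ is the arm finally accepted, no arm is overruled, and (2.10) is an equality.

Given the other arms, $\sigma_j=\tau(h)$, where $h$ is the last level that Arm $j$ would be offered if it were never accepted. This level depends on Arm $j$ only through $T_1$. So $\Delta=ES$ by Lemma 3. By Lemma 5(c), the risk is at most the expression (2.12) with $1+C\xi$ in place of $1-C\xi$ and with error $+o(D)$. Here $U$ equals the first line of (2.15).

Suppose that $i$ is the only marginal arm. Unless a solid arm comes first, the recalling strategy accepts it at the first stage $k\ge i$ with $\pi k\ge s_i+1$, and then $K$ is $k-1$ or $k$. Up to rounding, this $k$ maximizes $e^{-\pi k}(\pi k-s_i)$ over $k\ge i$. The moving target strategy, on reaching Arm $i$, accepts it exactly when $\pi i\ge s_i$. For a critical arm these choices do not depend on $p_i$. The two risks are therefore at most $R-\Psi(\chi)+o(D)$ and $R-\Psi(\chi_0)+o(D)$. With (2.17), this proves the optimality assertions.

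*Step 6: evaluation.* By (2.13), the ordinary arms contribute to $\Psi(G)$ the amount
$$\frac{bu^2}R\Big[\int_0^\infty e^{-x}\int_{-\infty}^\infty\{G(x-s)-(x-s)1_{s<0}\}\,ds\,dx+o(1)\Big].$$
Passage to the limit is justified because the inner integrand vanishes for $s<-1$, is at most $C(1+x)$, and is at most $e^{x-s}$ for $s>x$. The inner integral is $x^2/2$ for $\chi_0$ and $(x^2+1)/2$ for $\chi$. Since $bu^2/R\sim\gamma D$, the two contributions are asymptotic to $\gamma D$ and $\frac32\gamma D$.

By (2.14), the critical arms contribute
$$\frac{\lambda u}{b+2}\{\phi(s^*)+o(1)\}=\{\delta\phi(s^*)+o(1)\}D$$
to $\Psi(\chi)-\Psi(\chi_0)$. If $|h^*-R|\ge y_2$, there are no critical arms, and $\phi(s^*)=o(1)$ because $|s^*|\ge cL^2$. This proves the formula for $W_n-V_n$.

It remains to show that the integers $n$ with $|h^*-R|<y_2$ have density zero. For such $n$, Lemma 2(a), applied on both sides of $h^*$, gives $\Lambda(t^*,BM)=1+\tilde O(\eta)$. Now $\Lambda(t,BM)=(n_t/n)^{1/(b+1)}$, where $n_t\asymp t^{(b+1)^2}$ does not depend on $n$. So $n$ lies within relative distance $\tilde O(\eta)$ of some $n_t$. The proportion of such integers in $[N,2N]$ is at most a power of $\log N$ times
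$$N^{1/(b+1)^2-b/((b+1)(b+2))}=N^{(2-b^2)/((b+1)^2(b+2))},$$
which tends to zero. ∎

## 3. Numerical estimations

For given $h$ and $\lambda$, the recursion (2.1) has $O(n^2)$ states and yields all the targets. The constants in Theorem 3 are explicit. Integration gives
$$\phi(s)=\begin{cases}0,&s\le-1,\\(3+s)e^{-1-s}+s-1,&-1\le s\le0,\\(3+s)e^{-1-s}-e^{-s},&s\ge0.\end{cases}$$
Its maximum is $e^{1-e}$, at $s=e-2$. For $b>2$, the ratio $(W_n-V_n)/n^{(b-2)/(b+1)}$ therefore has lower limit exactly $\gamma/2$. Its upper limit is at most $\gamma/2+\delta e^{1-e}$; we do not claim that this value is attained.

Table 1 evaluates the formulas for the eight priors considered by Lin and Shiau (2000); no simulation is involved. The column headed "Run" is the coefficient of $n^{b/(b+1)}$ in the bound that their Theorem 5 gives for the non-recalling run strategy.

Table 1. Leading coefficients, and coefficients of the value of recall when $b>2$.

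| Prior | Run | $B$ | $W_n-V_n$ | $\gamma/2$ | $\gamma/2+\delta e^{1-e}$ |
|---|---|---|---|---|---|
| $beta(\frac12,\frac12)$ | 2.197 | 1.771 | $\tilde O(1)$ | – | – |
| $beta(1,1)$ | 2.000 | 1.414 | $\tilde O(1)$ | – | – |
| $beta(2,1)$ | 1.414 | 1.000 | $\tilde O(1)$ | – | – |
| $beta(1,2)$ | 2.381 | 1.442 | $\tilde O(1)$ | – | – |
| $beta(2,2)$ | 1.651 | 1.000 | $\tilde O(1)$ | – | – |
| $beta(1,3)$ | 2.556 | 1.414 | $\asymp n^{1/4}$ | 0.0373 | 0.0444 |
| $beta(2,3)$ | 1.807 | 1.000 | $\asymp n^{1/4}$ | 0.0234 | 0.0268 |
| $beta(3,3)$ | 1.437 | 0.795 | $\asymp n^{1/4}$ | 0.0184 | 0.0205 |

For the first five priors, one fixed set of targets is optimal up to a power of $\log n$. For the last three, every non-recalling strategy falls behind the optimum by at least a constant times $n^{1/4}$, although that constant is small.
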